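# Learning rotations with high confidence: tight bounds on tails and variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The corrigendum of Hazan, Kale and Warmuth [HKW10b] learns rotations of $\mathbb R^n$ with the optimal expected regret $O(\sqrt{nT})$ by randomly rounding the iterates of Online Gradient Descent. We determine how far any learner can reduce the resulting fluctuations. Let $\delta\le 1/10$ and $\lambda=\ln(1/\delta)$. Up to absolute constants, and capped at $T$, the least regret that can be guaranteed with probability $1-\delta$ is $\sqrt{nT}+\sqrt{T\lambda/n}$ if the learner sees the instance before choosing its rotation. It is $\sqrt{nT}+\min\{\sqrt{T\lambda},(T^2\lambda/n)^{1/3}\}$ if the learner must choose first. For $n^2\ll\lambda\ll T/n^2$ we also find the constants: the two values are asymptotic to $\sqrt{2T\lambda/n}$ and $\sqrt{T\lambda}$, whereas the algorithms of the corrigendum give $\sqrt{2T\lambda}$. Finally, for expected regret between $2\sqrt{nT}$ and $T/4$, we determine the least possible sum of per-round loss variances up to constants. The upper bounds come from new rounding procedures.

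## 1 Description of the Problem and Results

Algorithm 1 of [HKW10b] maintains a matrix in the spectral norm ball $B=\{W:\|W\|\le1\}$ and rounds its singular values independently to $\pm1$. The resulting orthogonal matrix does not depend on the current instance. Algorithm 2 of that paper uses the instance to find a rotation that makes the same prediction. The expected regret of both algorithms is optimal up to a constant [HKW10a]. We show that their *realized* regret can be improved, by an amount that depends on what is known about the instance in advance.

We treat all amounts of advance knowledge together. Fix $n\ge2$, a group $G\in\{\mathcal O(n),\mathcal{SO}(n)\}$ and an integer $0\le d\le n-1$. In round $t$ the learner is shown a subspace $H_t\subseteq\mathbb R^n$ of codimension $d$, and draws a random matrix $R_t\in G$. Then unit vectors $x_t\in H_t$ and $y_t\in\mathbb R^n$ are revealed, and the learner incurs the loss $L_t(R_t)=\frac12\|R_tx_t-y_t\|^2=1-y_t^\top R_tx_t$. Its regret is

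$$\mathrm{Regret}_T=\max_{U\in G}\sum_{t=1}^T y_t^\top(U-R_t)x_t .$$

For $d=0$ the learner knows nothing about $x_t$. For $d=n-1$ it knows $x_t$ up to sign. This is the protocol of [HKW10b], since replacing $(x_t,y_t)$ by $(-x_t,-y_t)$ changes no loss.

Let $Q(\delta)$ be the infimum of all $r$ such that some learner has $\Pr[\mathrm{Regret}_T>r]\le\delta$ on every fixed sequence $(H_t,x_t,y_t)_{t\le T}$. The learner may depend on $T$ and $\delta$. Throughout, $\lambda=\ln(1/\delta)$.

**Theorem 1** *For all $n,d,G,T$ and all $\delta\le1/10$, with absolute implied constants,*

$$Q(\delta)=\Theta\left(\min\left\{T,\ \sqrt{nT}+\min\left\{\sqrt{\frac{T\lambda}{d+1}},\ \Big(\frac{T^2\lambda}{n}\Big)^{1/3}\right\}\right\}\right).$$

The leading constant distinguishes the two groups. Put $D=2$ if $d=0$ and $G=\mathcal{SO}(n)$, and $D=d+1$ otherwise.

**Theorem 2** *If $\lambda/n^2\to\infty$ and $\lambda n^2/T\to0$, where $n$ may be fixed or growing, then*

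$$Q(\delta)=(1+o(1))\sqrt{2T\lambda/D}.$$

The upper bounds in both theorems also hold against an adversary who sees $R_1,\dots,R_{t-1}$ before choosing $(H_t,x_t,y_t)$.

In the range of Theorem 2, both algorithms of [HKW10b] give $(1+o(1))\sqrt{2T\lambda}$ (see Proposition 4). So Algorithm 1 is asymptotically optimal for $d=0$ and $G=\mathcal O(n)$, while Algorithm 2 misses the optimum of its protocol by a factor $\sqrt n$. Farther out in the tail, take $\delta=e^{-T}$ and $T\ge n^2$. The two algorithms then guarantee only $\Theta(T)$. The optimum is $\Theta(T/n^{1/3})$ for $d=0$ and $\Theta(T/\sqrt n)$ for $d=n-1$.

The confidence level affects the rate in Theorem 1 only when $\lambda$ exceeds $n$. The same differences appear in the variance, which involves no rare events. Among learners whose expected regret is at most $\rho$ on every fixed sequence, let $V(\rho)$ be the infimum of the worst-case value of $\sum_t\mathrm{Var}[L_t(R_t)]$ over fixed sequences. If the draws in different rounds are independent, as in [HKW10b] and in our algorithm, this sum is the variance of the regret.

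**Theorem 3** *For $2\sqrt{nT}\le\rho\le T/4$, with absolute implied constants,*

$$V(\rho)=\Theta\Big(\frac{T}{1+d+n\rho/T}\Big),\qquad\text{and}\qquad\Big(1-4\sqrt{n\rho/T}\Big)\frac TD\ \le\ V(\rho)\ \le\ \frac TD .$$

For example, take $n=3$, $\rho=2\sqrt{3T}$ and $T\to\infty$. The algorithms of [HKW10b] have worst-case variance asymptotic to $T$, by the case $D=1$. The optimum for rotations is $T/2$ without the instance and $T/3$ with it.

The earlier bounds for randomized learners of rotations concern expected regret. The journal version [HKW16] obtains $\sqrt{nT}$, and [KW11] gives the minimax algorithm for $n=2$. Deterministic learners have regret $\Omega(T)$ [HKW10a]. The best earlier high-probability bound we know of is the generic one, which adds $\sqrt{2T\lambda}$ by the Hoeffding–Azuma inequality (see [CBL06, Chapter 4]).

Our tail lower bound uses the classical change of measure method; see [GL16] for its use with bandits. One rounding procedure builds on the dilation of a contraction due to Halmos [Hal50]. The other uses Brownian motion inside the faces of a convex body, an idea from discrepancy theory [LM15]. The convex geometry of $\mathcal O(n)$ and $\mathcal{SO}(n)$ is studied in [SSS11, SPW15, RSW23]; we verify the few facts about faces that we need.

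## 2 Lower Bounds via Change of Measure

We often choose the example sequence at random, independently of the learner's coins. A lower bound on a probability or expectation then holds for some fixed sequence as well. We also use that the maximum in the regret may be taken over $\mathrm{conv}\,G$, which contains $0$.

We begin with the algorithms of the corrigendum.

**Proposition 4** *Let $S_T$ be a sum of $T$ independent fair signs. For Algorithm 1 or 2 of [HKW10b], with any step size, and for every $r$, some fixed sequence has $\Pr[\mathrm{Regret}_T\ge r]\ge\Pr[S_T\ge r]$.*

**Proof:** Let $W_1$ be the initial orthogonal matrix. Take $x_t=e_1$ and $y_t=\pm W_1e_1$ with independent fair signs. The gradient step and the projection preserve the form $W_t=W_1\,\mathrm{diag}(w_t,1,\dots,1)$. Rounding does not alter singular values equal to $1$, so every prediction is $\pm W_1e_1$. The learner's gains $y_t^\top R_tx_t$ are therefore independent fair signs. The total gain of the best comparator is nonnegative. ■

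By the moderate deviation estimate for $S_T$, these algorithms cannot guarantee less than $(1-o(1))\sqrt{2T\lambda}$ when $1\ll\lambda\ll T$. With their tuned step size, Hoeffding–Azuma gives the upper bound $2\sqrt{nT}+\sqrt{2T\lambda}$.

We now turn to arbitrary learners. The term $\sqrt{nT}$ is the expected regret bound of [HKW10a], which we need with constant probability.

**Lemma 5** *If $\delta\le1/10$, then $Q(\delta)\ge\min\{T,\sqrt{nT}\}/30$.*

**Proof:** Let $q=\min\{n-1,T\}$ and let $x_t$ cycle through $e_1,\dots,e_q$. Fix any subspaces $H_t\ni x_t$ in advance, and let $y_t=\pm x_t$ with independent fair signs. Suppose $e_i$ occurs $T_i$ times and its signs sum to $X_i$. Some diagonal rotation gains $\sum_i|X_i|$, because the last entry can correct the determinant. Hence the regret is at least

$$Z=\sum_i|X_i|-\sum_ty_t^\top R_tx_t.$$

Put $s=\sum_i\sqrt{T_i}$, so that $s\ge\sqrt T$ and $s\ge\sqrt{qT/2}$. The learner's gain is a martingale with mean $0$ and second moment at most $T$. Khintchine's inequality $\mathbf E|X_i|\ge\sqrt{T_i/2}$ [Sza76] gives $\mathbf EZ\ge s/\sqrt2$, and the triangle inequality gives $\mathbf EZ^2\le4s^2$. By Cauchy–Schwarz,

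$$\Pr[Z>\mathbf EZ/10]\ \ge\ 0.81\,(\mathbf EZ)^2/\mathbf EZ^2\ >\ 1/10.$$

Finally, $\mathbf EZ/10\ge\sqrt{qT}/20\ge\min\{T,\sqrt{nT}\}/30$. ■

### 2.1 The Hard Examples

Fix an integer $\ell$ with $D\le\ell\le n$, and put $p=n-\ell$ and $k=\ell-d\ge1$. In every round the learner is shown $H=\mathrm{span}(e_1,\dots,e_{p+k})$. Let $\Pi$ be the projection onto the last $\ell$ coordinates, and let $W^\circ=I-\Pi$.

We have $W^\circ\in\mathrm{conv}\,G$. Indeed, a uniform element of $\mathcal{SO}(\ell)$ has mean $0$ for $\ell\ge2$, and $\ell=1$ occurs only for $G=\mathcal O(n)$. Consequently

$$\mathrm{Regret}_T\ \ge\ \sum_tZ_t,\qquad Z_t=y_t^\top(W^\circ-R_t)x_t. \tag{1}$$

We use two kinds of examples.

- A *probe* is $x=y=e_i$ with $i\le p$.
- A *noise example* has $x=e_j$ with $j$ uniform in $\{p+1,\dots,p+k\}$, and an independent $y$ uniform on the unit sphere of the range of $\Pi$.

For $R\in\mathcal O(n)$ define

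$$a(R)=\frac1k\sum_{j=p+1}^{p+k}\|\Pi Re_j\|^2\in[0,1],\qquad b(R)=\sum_{i\le p}(1-R_{ii}).$$

The first quantity measures exposure to noise examples, and the second is the total loss on the probes. Since the columns and rows of $R$ are unit vectors,

$$k\,(1-a(R))=\sum_{i\le p}\ \sum_{j=p+1}^{p+k}R_{ij}^2\ \le\ \sum_{i\le p}(1-R_{ii}^2)\ \le\ 2\,b(R). \tag{2}$$

So a learner can avoid the noise only by losing on the probes.

**Lemma 6** *Let $\gamma,\mu\in(0,1/2]$ satisfy $\mu^2T\ge64/\gamma^3$. Suppose that $\ell=n$ or $2\mu n\le\gamma k$. Then for every learner there is a fixed sequence on which*

$$\Pr\big[\mathrm{Regret}_T>(1-\gamma)^2(1-2\mu^2)\mu T\big]\ \ge\ \exp\Big(-\frac{T\ell\mu^2/2+1}{1-\gamma}\Big).$$

**Proof:** Draw the examples independently. In each round, each of the $p$ probes has probability $\gamma/n$. With the remaining probability, which is at least $1-\gamma$, draw a noise example. Let $P$ be the joint law of the examples and the learner's coins.

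For the analysis only, define a law $P'$ by changing how $y_t$ is drawn in noise examples. Given the coins, the past and $x_t=e_j$, put $w=-\Pi R_te_j$, so that $Z_t=y_t\cdot w$. Under $P'$, the vector $y_t$ has density proportional to $\exp(\mu\ell\,y\cdot w)$ on its sphere. By Lemma 10 in Appendix A, $Z_t$ then has mean at least $(1-2\mu^2)\mu\|w\|^2$, and the relative entropy of this draw is at most $\ell\mu^2/2$. The chain rule gives

$$\mathrm{KL}(P'\|P)\le T\ell\mu^2/2.$$

Condition on the coins and the past, and write $a=a(R_t)$. The probes contribute $\gamma b(R_t)/n$ to the mean of $Z_t$. This is at least $\mu(1-a)$: use (2) if $2\mu n\le\gamma k$, and $a=1$ if $\ell=n$. Under $P'$ the noise examples contribute at least $(1-\gamma)(1-2\mu^2)\mu a$. Whatever $R_t$ is, the conditional mean of $Z_t$ under $P'$ is therefore at least

$$\mu'=(1-\gamma)(1-2\mu^2)\mu\ \ge\ \mu/4.$$

Let $\mathcal E$ be the event $\sum_tZ_t>(1-\gamma)\mu'T$. Since $|Z_t|\le2$, Chebyshev's inequality for the martingale part of the sum gives

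$$1-P'(\mathcal E)\le\frac{4T}{(\gamma\mu'T)^2}\le\frac{64}{\gamma^2\mu^2T}\le\gamma.$$

By the data processing inequality, $\mathrm{KL}(P'\|P)\ge P'(\mathcal E)\ln(1/P(\mathcal E))-\ln2$. So $P(\mathcal E)$ is at least the claimed bound. Under $P$ the examples are independent of the coins, and (1) completes the proof. ■

**Proof of the lower bound in Theorem 1:** Let

$$\Gamma=\min\big\{T,\ \sqrt{T\lambda/(d+1)},\ (T^2\lambda/n)^{1/3}\big\}.$$

By Lemma 5 it suffices to show $Q(\delta)=\Omega(\Gamma)$, and we may assume $\Gamma\ge68\sqrt T$. Then $\lambda\ge68^2$. Apply Lemma 6 with

$$\gamma=\tfrac12,\qquad\mu=\frac{\Gamma}{3T},\qquad\ell=\min\{n,\ d+1+\lceil4\mu n\rceil\}.$$

Its hypotheses hold, since $\mu^2T\ge512$ and either $\ell=n$ or $k\ge4\mu n$. As $\ell\le2(d+1)+4\mu n$, the exponent has absolute value

$$T\ell\mu^2+2\ \le\ \tfrac29\lambda+\tfrac4{27}\lambda+2\ <\ \lambda .$$

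Hence $Q(\delta)\ge\mu T/8=\Gamma/24$. ■

**Proof of the lower bound in Theorem 2:** Fix $\gamma\in(0,1/2]$. Take $\ell=D$ and $\mu=(1-\gamma)\sqrt{2\lambda/(DT)}$. Then $\mu n\to0$ and $\mu^2T\to\infty$, so Lemma 6 eventually applies. Its exponent has absolute value $(1-\gamma)\lambda+1/(1-\gamma)$, which is eventually less than $\lambda$. Thus

$$Q(\delta)\ge(1-\gamma)^3(1-o(1))\sqrt{2T\lambda/D},$$

and $\gamma$ is arbitrary. ■

### 2.2 The Variance

**Proof of the lower bounds in Theorem 3:** Fix a learner with expected regret at most $\rho$, an integer $\ell$ as above, and $\mu>0$. Let $M_t$ be the mean of $R_t$ over the learner's coins. It is a function of the earlier examples.

We build a random sequence, independent of the coins, as follows. If some unit vectors $x\in H$ and $y$ have $y^\top(W^\circ-M_t)x>\mu$, round $t$ uses such a pair. Otherwise it uses a fresh noise example.

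A noise example contributes $0$ to the expectation of (1). So the expected number of rounds of the first kind is at most $\rho/\mu$.

In a round of the second kind, $\mathbf E\,b(R_t)\le p\mu$, and $\|\Pi M_te_j\|\le\mu$ for $p<j\le p+k$. Averaged over the noise example, the variance of the loss over the coins is

$$\frac1{k\ell}\sum_{j=p+1}^{p+k}\Big(\mathbf E\|\Pi R_te_j\|^2-\|\Pi M_te_j\|^2\Big)\ \ge\ \frac{1-2p\mu/k-\mu^2}{\ell},$$

by (2). Therefore, whenever both factors in parentheses are nonnegative,

$$V(\rho)\ \ge\ \Big(1-\frac{\rho}{\mu T}\Big)\Big(1-\frac{2p\mu}k-\mu^2\Big)\frac T\ell. \tag{3}$$

For the first bound take $\mu=2\rho/T\le1/2$ and $\ell=\min\{n,d+1+\lceil4\mu n\rceil\}$. Then $2p\mu/k\le1/2$, so $V(\rho)\ge T/(8\ell)$, where $\ell\le2(d+1)+8n\rho/T$.

For the second bound we may assume that $\xi=\sqrt{n\rho/T}\le1/4$. With $\ell=D$ and $\mu=\xi/n$, inequality (3) gives $V(\rho)\ge(1-\xi)(1-3\xi)T/D\ge(1-4\xi)T/D$. ■

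## 3 Matching Upper Bounds via New Rounding Procedures

Call a random variable $X$ *$v$-subgaussian* if $\mathbf Ee^{\theta(X-\mathbf EX)}\le e^{v\theta^2/2}$ for all real $\theta$. This implies $\mathrm{Var}[X]\le v$. We use the following standard facts.

- A variable with values in $[-1,1]$ is $1$-subgaussian.
- Along martingale increments the parameters $v$ add. For arbitrarily dependent summands their square roots add, by Hölder's inequality.
- If $z$ is uniform on the unit sphere of $\mathbb R^q$, then $w\cdot z$ is $(\|w\|^2/q)$-subgaussian (Lemma 10).
- For $q\ge2$, every $L$-Lipschitz function of such a $z$ is $(L^2/(q-1))$-subgaussian. This follows from the logarithmic Sobolev inequality on the sphere (see [Led01, Chapter 5]).

A *random frame* of size $q\times h$ consists of the first $h$ columns of a Haar distributed element of $\mathcal O(q)$. For such a frame $O$, the variable $w^\top Ow'$ has mean $0$ and is $(\|w\|^2\|w'\|^2/q)$-subgaussian.

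A random $R\in G$ is a *$(\beta,v)$-rounding of $W$ on $H$* if, for all unit vectors $x\in H$ and $y$, the variable $y^\top Rx$ is $v$-subgaussian and has mean within $\beta$ of $y^\top Wx$. Every $W\in\mathrm{conv}\,G$ has a $(0,1)$-rounding, given by any distribution on $G$ with mean $W$.

### 3.1 Rounding by Halving

The main step raises half of the remaining singular values to $1$ at once, without changing the mean.

**Lemma 7** *Let $A:H\to\mathbb R^n$ be linear with $\|A\|\le1$, and let $m\ge1$ be an integer. There is a random $A'$ with $\|A'\|\le1$ and $\mathbf EA'=A$ that has at most $m$ singular values below $1$, such that $y^\top A'x$ is $(4/m)$-subgaussian for all unit vectors $x\in H$ and $y$.*

**Proof:** Suppose that all but the $k$ smallest singular values of the current map equal $1$, where $k>m$. Call these $k$ values $\sigma_1\ge\dots\ge\sigma_k$. Put $h=\lfloor k/2\rfloor$, $q=\lceil k/2\rceil$ and

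$$\Sigma_1=\mathrm{diag}(\sigma_1,\dots,\sigma_h),\qquad\Sigma_2=\mathrm{diag}(\sigma_{h+1},\dots,\sigma_k),\qquad C=(I-\Sigma_1^2)^{1/2}.$$

Draw a $q\times h$ random frame $O$. In the bases of singular vectors, replace the block $\Sigma_1\oplus\Sigma_2$ by

$$Y=\begin{pmatrix}\Sigma_1&-\Sigma_1^{-1}CO^\top\Sigma_2\\ OC&\Sigma_2\end{pmatrix}.$$

If $\Sigma_2=0$, the upper right block is defined to be $0$, and $Y^\top Y=I_h\oplus0$. Otherwise $\sigma_h>0$, and multiplying out gives

$$Y^\top Y=I_h\ \oplus\ \Sigma_2\big(I+O(\Sigma_1^{-2}-I)O^\top\big)\Sigma_2 .$$

The second block is at most $\sigma_h^{-2}\Sigma_2^2\preceq I$, because the singular values are sorted. So the new map has norm at most $1$, and all but its $q$ smallest singular values equal $1$.

Let $x_1,x_2$ and $y_1,y_2$ be the parts of $x$ and $y$ in the two blocks. The change in $y^\top Ax$ is

$$y_2^\top O\,(Cx_1)-(\Sigma_2x_2)^\top O\,(C\Sigma_1^{-1}y_1),$$

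where the second term is absent if $\Sigma_2=0$. It has mean $0$. Since $\|\Sigma_2\|\|\Sigma_1^{-1}\|\le1$, it is subgaussian with parameter

$$\big(\|y_2\|\|x_1\|+\|x_2\|\|y_1\|\big)^2/q\ \le\ 1/q\ \le\ 2/k.$$

Start with $k=\dim H$ and repeat the step, replacing $k$ by $\lceil k/2\rceil$, as long as $k>m$. Each step at least halves $k-1$, and the last step starts with $k-1\ge m$. So the parameters sum to at most $\sum_{i\ge0}2/(2^im)=4/m$. ■

There are two ways to deal with the last $m$ singular values. If $d\ge1$, we can use the spare output dimensions. Without them, we mix the remaining coordinates with random directions and accept a small bias.

**Lemma 8** *Let $W\in B$. The following roundings exist, and both take values in $\mathcal{SO}(n)$.*

*(a) A $(0,5/d)$-rounding of $W$ on any subspace $H$ of codimension $d\ge1$.*

*(b) A $(4m/n,\,10/m)$-rounding of $W$ on $\mathbb R^n$, for any integer $1\le m\le n/5$.*

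**Proof:** (a) Apply Lemma 7 to the restriction of $W$ to $H$, with $m=d$. Let $\Sigma$ hold the $k=\min\{d,n-d\}$ smallest singular values of the result, and draw a $d\times k$ random frame $O$. In the bases of singular vectors, make the replacement

$$\begin{pmatrix}I&0\\0&\Sigma\\0&0\end{pmatrix}\ \longmapsto\ \begin{pmatrix}I&0\\0&\Sigma\\0&O(I-\Sigma^2)^{1/2}\end{pmatrix}.$$

The change in $y^\top A'x$ has mean $0$ and is $(1/d)$-subgaussian. The new map is an isometry on $H$. Since $d\ge1$, it extends to a rotation of $\mathbb R^n$.

(b) Apply Lemma 7 with $H=\mathbb R^n$. In the bases of singular vectors the result is $A'=I_N\oplus\Sigma$, where $N=n-m$ and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_m)$. Put $\tau=(m+2)/N\le4m/n<1$. We first construct an orthogonal matrix

$$R_0=\begin{pmatrix}K&K'\\K''&(1-\tau)\Sigma\end{pmatrix}\qquad\text{with}\qquad\mathrm{tr}\,K=N-(m+2),$$

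which has determinant $+1$ when written in the original bases.

For each $i\le m$, rotate the plane of coordinates $i$ and $N+i$ by an angle with cosine $(1-\tau)\sigma_i$. This lowers $\mathrm{tr}\,K$ from $N$ by an amount in $[0,m]$. On the other $n-2m\ge3$ coordinates we need an orthogonal matrix of prescribed determinant, whose trace falls short of $n-2m$ by a prescribed amount in $[2,m+2]$.

Each component of $\mathcal O(n-2m)$ contains a matrix with shortfall $2$, namely a quarter turn or a reflection. Each also contains a diagonal matrix with shortfall at least $2(n-2m-1)\ge m+2$. The components are connected, so the required matrix exists.

Now draw $O$ from the Haar measure on $\mathcal O(N)$ and output $R=(O\oplus I)R_0(O\oplus I)^\top$. Since $\mathbf E[OKO^\top]=(\mathrm{tr}\,K/N)I=(1-\tau)I$, we have $\mathbf E[R\mid A']=(1-\tau)A'$. Hence $\mathbf ER=(1-\tau)W$, which gives the bound on the bias.

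Given $A'$, the random part of $y^\top Rx$ is

$$y_1^\top OK'x_2+y_2^\top K''O^\top x_1+y_1^\top OKO^\top x_1 .$$

The first two terms together are $(1/N)$-subgaussian. In the third, split $y_1$ into parts parallel and orthogonal to $x_1$.

- The parallel part gives a multiple, of absolute value at most $1$, of $z^\top Kz$ for a uniform unit vector $z$. This is a $2$-Lipschitz function of $z$, so it is $(4/(N-1))$-subgaussian.
- Given $O^\top x_1$, the image of the orthogonal part under $O^\top$ is uniform on a centered sphere of radius at most $1$ in a space of dimension $N-1$. Its contribution has conditional mean $0$ and is $(1/(N-1))$-subgaussian.

The whole expression therefore has parameter at most $16/(N-1)\le6/m$. Adding the $4/m$ from Lemma 7 proves the claim. ■

It follows that for every $\beta\in(0,1]$,

$$\text{every }W\in\mathrm{conv}\,G\text{ has a }\Big(\beta,\frac{100}{\beta n}\Big)\text{-rounding on }\mathbb R^n. \tag{4}$$

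Indeed, take $m=\lfloor\beta n/5\rfloor$ in (b) if $\beta n\ge5$, and use a $(0,1)$-rounding otherwise.

### 3.2 Rounding with the Optimal Variance

The sharp constants need a different procedure, for which we make no claim about running time.

**Lemma 9** *Let $W\in\mathrm{conv}\,G$ and let $H$ have codimension $d$. There is a random $R\in G$ such that $\mathbf E[Rx]=Wx$ and $\mathrm{Var}[y^\top Rx]\le1/D$ for all unit vectors $x\in H$ and $y$.*

**Proof:** We work with maps $H\to\mathbb R^n$, and extend the final map to an element of $G$. Below we exhibit a family of compact sets of isometries, called *cells*. It includes the set of restrictions to $H$ of elements of $G$, and it has two properties.

(i) The maximizers of a linear functional over a cell form a cell.

(ii) Let $\Delta$ be a standard Gaussian, for the Frobenius norm, in the linear space parallel to the affine hull of a cell. Then $\mathbf E(y^\top\Delta x)^2\le\mathbf E\|\Delta x\|^2/D$ for all unit vectors $x\in H$ and $y$.

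Repeated use of (i) shows that every face of the convex hull of a cell is again the convex hull of a cell. Start at the restriction of $W$ to $H$. The current point $A$ lies in the relative interior of a unique face. Unless this face is a point, run Brownian motion in its affine hull until it reaches the relative boundary, at time $\zeta$ and point $A'$. The face is bounded, so optional stopping gives $\mathbf EA'=A$ and

$$\mathbf E\big(y^\top(A'-A)x\big)^2=\mathbf E\zeta\cdot\mathbf E(y^\top\Delta x)^2\ \le\ \frac{\mathbf E\zeta\cdot\mathbf E\|\Delta x\|^2}{D}=\frac{\mathbf E\|(A'-A)x\|^2}D .$$

The dimension of the face drops at every stage, so after at most $n^2$ stages we reach a point $R$ of the initial cell. Summing over the martingale increments,

$$\mathrm{Var}[y^\top Rx]\ \le\ \frac{\mathbf E\|Rx-Wx\|^2}D=\frac{1-\|Wx\|^2}D\ \le\ \frac1D.$$

It remains to exhibit the cells.

*Case $d\ge1$ or $G=\mathcal O(n)$.* Every isometry on $H$ extends to an element of $G$. A cell consists of all isometries on $H$ that agree with a given isometry on a given subspace. Its free part is the set of all isometries $\mathbb R^k\to\mathbb R^{k+d}$, for some $k\ge0$.

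Such an isometry $R$ maximizes $\mathrm{tr}(F^\top R)$ exactly when it maps the right singular vectors of $F$ with positive singular value to the corresponding left ones. This gives (i). For $k\ge1$, the law of $\Delta$ is invariant under left multiplication by $\mathcal O(k+d)$. So $\Delta x$ is isotropic in $k+d\ge D$ dimensions, which gives (ii).

*Case $d=0$ and $G=\mathcal{SO}(n)$.* Up to multiplication on both sides by orthogonal matrices, the cells are

$$I\oplus\mathcal{SO}(k)\qquad\text{and}\qquad I\oplus\{I_k-2uu^\top:\|u\|=1\}.$$

For the second type, a linear functional is a quadratic form in $u$. It is maximized on the unit sphere of an eigenspace, which gives (i).

For the first type, we may multiply by rotations and assume that the functional is $\sum_if_iR_{ii}$ with $f_1\ge\dots\ge f_{k-1}\ge|f_k|$. If $f_k\ge0$, the maximizers are the rotations fixing every $e_i$ with $f_i>0$, a cell of the first type. If $f_k<0$, put $J=\mathrm{diag}(1,\dots,1,-1)$ and $R'=RJ$. The functional becomes

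$$|f_k|\,\mathrm{tr}\,R'+\sum_i(|f_i|-|f_k|)R'_{ii}.$$

As $\det R'=-1$, we have $\mathrm{tr}\,R'\le k-2$, with equality exactly when $R'=I-2uu^\top$ for a unit vector $u$. The choice $R'=J$ maximizes both terms at once. So the maximizers are the reflections with $u_i=0$ whenever $|f_i|>|f_k|$, a cell of the second type.

For (ii) we may assume $k\ge2$, since otherwise the cell is a point. For the first type, invariance under $\mathcal{SO}(k)$ makes $\Delta x$ isotropic in $k\ge2$ dimensions. For the second type, $\Delta$ is a standard Gaussian among the symmetric $k\times k$ matrices of trace $0$. For a unit vector $x\in\mathbb R^k$, the covariance of $\Delta x$ has eigenvalue $1-1/k$ along $x$ and eigenvalue $1/2$ on its orthogonal complement. The ratio of the largest eigenvalue to the trace is $2/(k+2)\le1/2$. ■

### 3.3 Solving the Online Problem

We combine these roundings with Online Gradient Descent [Zin03], as [HKW10b] does with its own rounding.

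**Algorithm A** OGD with a given rounding procedure

1. Let $W_1=0$ and $\eta=\sqrt{n/T}$.
2. For $t=1$ to $T$:
   - Receive $H_t$, and round $W_t$ on $H_t$ to $R_t\in G$ using fresh coins.
   - Play $R_t$ and observe $(x_t,y_t)$.
   - Let $W_{t+1}$ be the Frobenius projection of $W_t+\eta\,y_tx_t^\top$ onto $\mathrm{conv}\,G$.

For every $U\in G$ we have $\|W_{t+1}-U\|_F^2\le\|W_t-U\|_F^2-2\eta\,y_t^\top(U-W_t)x_t+\eta^2$. Summing and using $\|U\|_F^2=n$ gives, on every run,

$$\mathrm{Regret}_T\ \le\ \sqrt{nT}+\sum_ty_t^\top(W_t-R_t)x_t. \tag{5}$$

The roundings of Lemma 8 accept any matrix in $B$. With them one may project onto $B$ instead, and then compete with the best orthogonal matrix while playing only rotations.

**Proof of the upper bound in Theorem 1:** Use a $(\beta,v)$-rounding. Given the past and $(H_t,x_t,y_t)$, the $t$-th summand in (5) has mean at most $\beta$ and is $v$-subgaussian. So with probability at least $1-\delta$,

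$$\mathrm{Regret}_T\le\sqrt{nT}+\beta T+\sqrt{2vT\lambda}.$$

Lemma 8(a), or a $(0,1)$-rounding when $d=0$, has $\beta=0$ and $v\le10/(d+1)$. This gives the bound $\sqrt{nT}+5\sqrt{T\lambda/(d+1)}$.

If $\lambda\le nT$, then (4) with $\beta=(\lambda/(nT))^{1/3}$ gives the bound $\sqrt{nT}+16(T^2\lambda/n)^{1/3}$. The regret never exceeds $2T$, which also covers $\lambda>nT$. ■

**Proof of the upper bound in Theorem 2:** Use Lemma 9. The summands in (5) are then martingale differences bounded by $2$, with conditional variances at most $1/D$. By Freedman's inequality [Fre75], their sum exceeds $r$ with probability at most $\exp\big(-r^2/(2T/D+4r/3)\big)$. So with probability at least $1-\delta$,

$$\mathrm{Regret}_T\le\sqrt{nT}+\sqrt{2T\lambda/D}+\tfrac43\lambda .$$

As $D\le n$, the first and last terms are $o(\sqrt{T\lambda/D})$ in the stated range. ■

**Proof of the upper bounds in Theorem 3:** On a fixed sequence the matrices $W_t$ are deterministic. Lemma 9 gives expected regret at most $\sqrt{nT}$ and total variance at most $T/D\le T/(d+1)$. The rounding (4) with $\beta=\rho/(2T)$ gives expected regret at most $\sqrt{nT}+\rho/2\le\rho$ and total variance at most $200\,T^2/(n\rho)$. The smaller of the two variances is $O\big(T/(1+d+n\rho/T)\big)$. ■

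## 4 A final question

The lower bounds of Theorems 1 and 2 allow the learner to correlate its draws across rounds in any way. So do those of Theorem 3, but for such learners the sum of the per-round variances need not equal the variance of the total loss. We do not know whether negative correlations can make the latter substantially smaller than $V(\rho)$ on every fixed sequence.

## References

[CBL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Fre75] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

[GL16] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NIPS*, 2016.

[Hal50] P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 2:125–134, 1950.

[HKW10a] E. Hazan, S. Kale, and M. K. Warmuth. Learning rotations with little regret. In *COLT*, 2010.

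[HKW10b] E. Hazan, S. Kale, and M. K. Warmuth. Corrigendum to "Learning rotations with little regret". September 7, 2010.

[HKW16] E. Hazan, S. Kale, and M. K. Warmuth. Learning rotations with little regret. *Machine Learning*, 2016. doi:10.1007/s10994-016-5548-x.

[KW11] W. Kotłowski and M. K. Warmuth. Minimax algorithm for learning rotations. In *COLT*, pages 821–824, 2011.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[LM15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44(5):1573–1582, 2015.

[RSW23] A. Ramachandran, K. Shu, and A. L. Wang. Hidden convexity, optimization, and algorithms on rotation matrices. arXiv:2304.08596, 2023.

[SPW15] J. Saunderson, P. A. Parrilo, and A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. *SIAM J. Optim.*, 25(3):1314–1343, 2015.

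[SSS11] R. Sanyal, F. Sottile, and B. Sturmfels. Orbitopes. *Mathematika*, 57(2):275–314, 2011.

[Sza76] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.

## A Tilting the Sphere

The following are standard estimates for the von Mises–Fisher distribution, proved here for completeness. Let $u$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^\ell$, where $\ell\ge1$, and let $\psi(s)=\ln\mathbf Ee^{su}$. Write $\mathbf E_s$ for expectation under the tilted law, which has density $e^{su-\psi(s)}$ with respect to the uniform law. Then $\mathbf E_su=\psi'(s)$ and $\mathbf E_su^2=\psi''(s)+\psi'(s)^2$.

**Lemma 10** *For $s\ge0$,*

$$\frac s\ell\Big(1-\frac{2s^2}{\ell^2}\Big)\ \le\ \mathbf E_su\ \le\ \frac s\ell .$$

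*Moreover, both $\psi(s)$ and the relative entropy of the tilted law with respect to the uniform law are at most $s^2/(2\ell)$.*

**Proof:** We prove the displayed bounds together with $\psi''\le1/\ell$. For $\ell=1$ they follow from $\psi'(s)=\tanh s$.

For $\ell\ge2$, the density of $u$ is proportional to $(1-u^2)^{(\ell-3)/2}$. Integrating the derivative of $(1-u^2)^{(\ell-1)/2}e^{su}$ over $[-1,1]$ gives, for $s>0$,

$$\frac{\psi'(s)}s=\frac{1-\mathbf E_su^2}{\ell-1}. \tag{6}$$

Tilting reweights the law of $|u|$ by $\cosh(s|u|)$. For $s'>s$, the ratio $\cosh(s'|u|)/\cosh(s|u|)$ increases with $|u|$. So $\mathbf E_su^2$ is nondecreasing in $s$, starting from $1/\ell$.

By (6), $\psi'(s)/s$ is nonincreasing and at most $1/\ell$. It follows that $\psi''(s)\le\psi'(s)/s\le1/\ell$. Hence $\mathbf E_su^2\le1/\ell+s^2/\ell^2$. Substituting this in (6) and using $\ell-1\ge\ell/2$ gives the lower bound on $\psi'(s)$.

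Finally, $\psi(s)=\int_0^s\psi'(t)\,dt\le s^2/(2\ell)$, and the relative entropy is $s\psi'(s)-\psi(s)=\int_0^st\,\psi''(t)\,dt\le s^2/(2\ell)$. ■
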